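\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Spark}{Spark}
\DeclareMathOperator{\rank}{rank}
\newcommand{\head}[1]{\par\medskip\textbf{#1}\ }
\newcommand{\pf}{\par\smallskip\emph{Proof.}\ }
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\title{\textbf{Global Equivalence between Sparsest and Least $\ell_1$-Norm Nonnegative Solutions of Linear Systems and Its Verification}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} The $\ell_0$- and $\ell_1$-problems with nonnegativity constraints are called equivalent if the $\ell_1$-problem has a unique solution and this solution is one of the sparsest. Zhao characterized equivalence by a range space property (RSP) at a sparsest solution, which is unknown in practice. He asked for a condition that is global and can be checked. We prove that equivalence holds for all right-hand sides having a $K$-sparse nonnegative solution if and only if the RSP holds at every irreducible set of at most $K$ columns, where irreducibility is itself a range space condition. We then classify the matrices for which equivalence holds for every right-hand side, and we recognize them in polynomial time. In contrast, deciding equivalence is coNP-complete for a single right-hand side, and also when $K$ is part of the input. The results carry over to weighted $\ell_1$-minimization and to basis pursuit.

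\section{Introduction}

Let $\|x\|_0$ count the nonzero entries of $x$. Given $A\in\R^{m\times n}$ and $b\in\R^m$, we study the $\ell_0$-problem
\begin{equation}\label{l0}
\min\{\|x\|_0:\ Ax=b,\ x\ge 0\}.
\end{equation}
It is a basic model of sparse recovery, and it is NP-hard. Its usual substitute is the $\ell_1$-problem
\begin{equation}\label{l1}
\min\{\|x\|_1:\ Ax=b,\ x\ge 0\},
\end{equation}
a linear program. Following Zhao [1], we call the two problems \emph{equivalent} when (\ref{l1}) has exactly one optimal solution and this vector also solves (\ref{l0}). They are \emph{strongly equivalent} when, in addition, (\ref{l0}) has no other optimal solution. The \emph{range space property} (RSP) holds at an index set $S$ if there is a vector $\eta$ with
\begin{equation}\label{rsp}
\eta\in\cR(A^T),\qquad \eta_i=1\ \ (i\in S),\qquad \eta_i<1\ \ (i\notin S).
\end{equation}
The \emph{RSP of order $K$} asks for (\ref{rsp}) at every $S$ with $|S|\le K$.

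Zhao used the RSP to characterize uniqueness in (\ref{l1}). He deduced that the two problems are equivalent exactly when the RSP holds at the support of some sparsest solution [1, Theorem 3.2]. He also showed that the RSP of order $K$ characterizes the recovery of all $K$-sparse nonnegative vectors, and that it yields strong equivalence [1, Theorem 4.3 and Corollary 4.4]. The first of these two criteria refers to a solution of (\ref{l0}). The second excludes systems with several sparsest solutions. The existence of a global or checkable RSP-type condition for equivalence was left open in [1, Sects.~1 and 3].

The other criteria known to us do not settle this question. Neighborliness [2] and the nonnegative null space property [3] are equivalent to the RSP of order $K$. The analogous theory without sign constraints is in [4]. Uniqueness of the minimizer has been characterized for much wider classes of problems [5--7], and also for all right-hand sides at once [8]. Kaba et al.\ [9] described the family of all supports that $\ell_1$-minimization recovers. The results of [5--9] do not tell whether the minimizer is sparsest. Marmary and Grussler [10] gave tractable sufficient conditions for the failure of basis pursuit. We therefore consider the following questions.
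\begin{itemize}
\item[(a)] Which property of $A$ is necessary and sufficient for equivalence at all right-hand sides that have a $K$-sparse nonnegative solution?
\item[(b)] For which matrices does equivalence hold at every right-hand side?
\item[(c)] When can equivalence be checked in polynomial time?
\end{itemize}

\emph{We say that $A$ has equivalence of order $K$ if (\ref{l0}) and (\ref{l1}) are equivalent for every $b=Ax$ with $x\ge0$ and $\|x\|_0\le K$. We call $A$ universal if they are equivalent for every $b$ for which they are feasible.}

Our first result answers (a). Theorem 2.8 states that equivalence of order $K$ holds if and only if the RSP holds at all \emph{irreducible} sets of size at most $K$. A set $S$ is irreducible if, for each index $j$ separately, some $\eta\in\cR(A^T)$ satisfies $\eta_i\ge1$ on $S$ and $\eta_j\le1$. This condition involves only $A$ and $K$. It can hold for arbitrarily large $K$ while the RSP of order $2$ fails.

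Our second result answers (b). After a trivial normalization, $A$ is universal if and only if its null space is a sum of blocks of two explicit types (Theorem 3.10). Although the condition of Theorem 2.8 may involve exponentially many sets, this structure lets us decide universality in polynomial time (Theorem 4.1). We complete the answer to (c) by showing that equivalence for a given pair $(A,b)$, and equivalence of order $K$ for a given pair $(A,K)$, are both coNP-complete (Theorem 4.2).

The closest precedent for Theorem 3.10 comes from discrete geometry. Dujmovi\'c, Eppstein, Suderman and Wood [11, Theorem 1] classified the finite planar point sets in which connecting segments cross only at points of the set; see also [12]. In view of Lemma 3.1 below, this is the case in which the columns of $A$ generate a pointed cone of dimension at most three. Theorem 3.10 covers every rank and every cone. Its proof borrows two ideas. Lemma 3.4(i) is a version of Reid's description of a fan near an extremal ray [13], and its use on minimal non-faces follows the treatment of primitive collections by Batyrev [14] and Casagrande [15]. The sign pattern of our simple blocks is the Leontief pattern of Cottle and Veinott [16]. We prove what we need of both directly.

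Sect.~2 develops the global range space condition. Sect.~3 classifies universal matrices, and Sect.~4 treats the complexity of checking equivalence. Sect.~5 applies the results to weighted and signed problems, and Sect.~6 concludes.

\section{A global range space condition for equivalence}

We write $[n]=\{1,\dots,n\}$, $e$ for the vector of ones, $e_i$ for the unit vectors and $a_i$ for the columns of $A$. The null space of $A$ is $\cN(A)$, and the range of $A^T$ is $\cR(A^T)$. For a vector $z=z^+-z^-$, the sets $J_+(z)$ and $J_-(z)$ are the supports of its positive and negative parts $z^+$ and $z^-$. For $S\subseteq[n]$, the columns indexed by $S$ generate the convex cone $\cone(S)$ and the subspace $\spn(S)$. We call $S$ \emph{independent} if these columns are linearly independent. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$. Until Sect.~5, a \emph{solution} is always a nonnegative solution of $Ax=b$.

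An independent set at which the RSP holds will be called a \emph{face}. The empty set is a face. We start from the following known result.

\head{Theorem 2.1} ([1, Theorem 2.7]) \emph{A solution $x$ is the unique optimal solution of (\ref{l1}) if and only if $\supp x$ is a face.}

\medskip
In particular, a system has at most one solution whose support is a face. We now single out the null vectors that lower the $\ell_1$-norm without enlarging the number of nonzero entries.

\head{Definition 2.2} \emph{A merge is a vector $z\in\cN(A)$ with $e^Tz>0$ and at most one negative entry. The index of the negative entry, if there is one, is the target of $z$. A set $S$ is irreducible if no merge $z$ has $J_+(z)\subseteq S$.}

\medskip
Subsets of irreducible sets are irreducible. The next lemma shows that irreducibility can be tested by $n$ linear programs.

\head{Lemma 2.3} \emph{A set $S$ is irreducible if and only if for each $j\in[n]$ there is $\eta\in\cR(A^T)$ with $\eta_i\ge1$ for all $i\in S$ and $\eta_j\le1$.}

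\pf By Farkas' lemma, no such $\eta$ exists for $j$ exactly when there are $u\ge0$ supported in $S$ and $t\ge0$ with $Au=ta_j$ and $e^Tu>t$. In that case $u-te_j$ is a merge with positive support in $S$. Conversely, every such merge has this form for some $j$. \eop

\head{Definition 2.4} (IRSP of order $K$) \emph{The matrix $A^T$ has the irreducible range space property of order $K$ if the RSP holds at every irreducible set $S$ with $|S|\le K$.}

\head{Lemma 2.5} \emph{Suppose that $Ax=b$ has a solution. Then every optimal solution of (\ref{l1}), and at least one optimal solution of (\ref{l0}), has irreducible support.}

\pf Let $x$ be a solution and $z$ a merge with $J_+(z)\subseteq\supp x$. Put $\lambda=\min\{x_i/z_i: z_i>0\}$. Then $x-\lambda z$ is a solution of smaller $\ell_1$-norm. Its support has lost at least one index and gained at most one. Hence $x$ is not optimal for (\ref{l1}), and it does not minimize the $\ell_1$-norm over the sparsest solutions. The sparsest solutions form a closed set, so the latter minimum is attained. \eop

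\head{Lemma 2.6} \emph{If $A^T$ has the IRSP of order $K$, then every irreducible set of size at most $K$ is a face, and $A$ has equivalence of order $K$.}

\pf Let $S$ be irreducible with $|S|\le K$. We show that $S$ is independent, arguing as in [1, Lemma 4.2]. Let $z\in\cN(A)$ be supported in $S$, and let $i\in S$. Take $\eta$ and $\eta'$ satisfying (\ref{rsp}) for $S$ and $S-i$. Then $0=(\eta-\eta')^Tz=(1-\eta'_i)z_i$, so $z_i=0$. Thus $S$ is a face.

If $b$ has a $K$-sparse solution, Lemma 2.5 now gives a sparsest solution whose support is a face. By Theorem 2.1 it is the unique optimal solution of (\ref{l1}). \eop

We next prove the converse.

\head{Lemma 2.7} \emph{If $A$ has equivalence of order $K$, then every irreducible set of size at most $K$ is a face.}

\pf Suppose not, and let $S$ be an irreducible non-face of least size $k$. Then $1\le k\le K$, and all proper subsets of $S$ are faces.

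First, $S$ is independent. Otherwise some $z\in\cN(A)\setminus\{0\}$ is supported in $S$. If $z$ has entries of both signs, then $z^+$ and $z^-$ are distinct solutions of one system whose supports are faces. If not, $z$ or $-z$ is a merge with positive support in $S$. Both cases are impossible.

Put $L=\spn(S)$, and take interiors and boundaries in $L$. Choose $b$ in the interior of $\cone(S)$ and outside the finitely many proper subspaces of $L$ of the form $L\cap\spn(T)$. By hypothesis, (\ref{l1}) has a unique optimal solution $x$, and $T=\supp x$ is a face with $|T|\le k$. The choice of $b$ forces $\spn(T)\supseteq L$. Hence $\spn(T)=L$ and $|T|=k$.

At an interior point of $\cone(T)$, the unique $\ell_1$-minimizer has $k$ nonzero entries. At a boundary point of $\cone(S)$ it has fewer, since proper subsets of $S$ are faces. So the interior of $\cone(T)$ avoids the boundary of $\cone(S)$. It is connected and contains $b$, and therefore $\cone(T)\subseteq\cone(S)$.

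Since $T\ne S$, there is $j\in T\setminus S$. Write $a_j=Au$ with $u\ge0$ supported in $S$. The vector $x+x_j(u-e_j)$ is a solution different from $x$, so $e^Tu>1$. Then $u-e_j$ is a merge with positive support in $S$, a contradiction. \eop

Lemmas 2.6 and 2.7 together answer question (a).

\head{Theorem 2.8} \emph{For every real matrix $A$ and every $K\ge1$, the following statements are equivalent:}
\begin{itemize}
\item[(i)] \emph{$A$ has equivalence of order $K$;}
\item[(ii)] \emph{$A^T$ has the IRSP of order $K$;}
\item[(iii)] \emph{every irreducible set of size at most $K$ is a face.}
\end{itemize}

The theorem locates the difference between equivalence and strong equivalence in the merges with at most $K$ positive entries. Let $\Spark(A)$ be the least size of a dependent set. If $\Spark(A)>K+1$, there are no such merges, and equivalence of order $K$ already implies the RSP of order $K$. When some columns are combinations of a few others, the two notions can be far apart.

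\head{Example 2.9} Let $K\ge2$, and let a matrix with columns $u_1,v_1,\dots,u_p,v_p$ satisfy the RSP of order $2K$. For any $p$ one may take distinct vectors $(1,t,\dots,t^{4K})^T$, since the polynomial $1-\prod_{i\in S}(t-t_i)^2$ then gives (\ref{rsp}). Form $A$ by appending the columns $w_i=(u_i+v_i)/(2-\delta)$, where $\delta>0$ is small.

An irreducible set $S$ never contains both $u_i$ and $v_i$. Suppose $|S|\le K$, and let $I$ index the triples $\{u_i,v_i,w_i\}$ that $S$ meets. There is $y$ such that $y^Tu_i$ and $y^Tv_i$ equal $1$ for $i\in I$ and are less than $1$ for $i\notin I$. The columns $u_i,v_i$ with $i\in I$ are independent. So, after changing $y$ by $O(\delta)$, we may give $(y^Tu_i,y^Tv_i)$ the value
\[
(1,\,1-2\delta),\qquad (1,\,1-\delta)\qquad\text{or}\qquad(1-\delta/2,\,1-\delta/2)
\]
according as $S$ meets the triple in $\{u_i\}$, $\{u_i,w_i\}$ or $\{w_i\}$, and symmetrically for $v_i$. For small $\delta$ this proves the RSP at each of the finitely many sets $S$. By Theorem 2.8, $A$ has equivalence of order $K$.

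However, the RSP fails at the independent pair $\{u_1,v_1\}$. Thus neither the RSP of order $2$ nor its weak form [1, Definition 4.5] holds. The vector $b=2u_1+v_1=u_1+(2-\delta)w_1$ has at least two sparsest solutions.

\section{Equivalence for every right-hand side}

A column of the form $a_i=\lambda a_j$ with $0\le\lambda<1$ never occurs in an optimal solution of (\ref{l1}), and deleting it does not change the optimal value of (\ref{l0}). Suppose that all such columns have been deleted, and that $A$ has equivalence of order $1$. The unique $\ell_1$-minimizer for $b=a_i$ is then some $\lambda e_j$ with $\lambda\le1$. Hence $\lambda=1$, and uniqueness gives $j=i$. We therefore lose nothing by assuming in this section that
\begin{equation}\label{norm}
A^T\text{ has the RSP of order }1.
\end{equation}
Under (\ref{norm}) all singletons are faces. Consequently the columns are nonzero, and no column is a positive multiple of another. Moreover, every nonzero $z\in\cN(A)$ with at most one negative entry is a merge, because $z^-$ is the unique $\ell_1$-minimizer for $b=Az^+$.

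An \emph{elementary vector} of a matrix is a nonzero null vector of minimal support. We use the standard fact that for each nonzero null vector $v$ there is an elementary vector $z$ that \emph{conforms} to $v$, meaning $J_+(z)\subseteq J_+(v)$ and $J_-(z)\subseteq J_-(v)$ [17].

\head{Lemma 3.1} \emph{Under (\ref{norm}), the following statements are equivalent:}
\begin{itemize}
\item[(i)] \emph{$A$ is universal;}
\item[(ii)] \emph{each $b\in\cone([n])$ has exactly one solution $\varphi(b)$ with irreducible support;}
\item[(iii)] \emph{for each elementary vector $z$, the vector $Az^+$ is a nonnegative multiple of a column.}
\end{itemize}
\emph{When they hold, every $x\ge0$ satisfies}
\begin{equation}\label{inside}
a_i\in\cone(\supp x)\quad\text{for all } i\in\supp\varphi(Ax).
\end{equation}

\pf Theorem 2.8 with $K=n$ and Lemma 2.5 show that (i) implies (ii). Lemma 2.5 shows that (ii) implies (i).

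Assume (ii), let $x\ge0$, and put $T=\{i:a_i\in\cone(\supp x)\}$. A merge with positive support in $T$ is supported in $T$. So a solution for $b=Ax$ that has least $\ell_1$-norm among those supported in $T$ has irreducible support. This proves (\ref{inside}). If $z$ is elementary, the null vectors supported in $\supp z$ are the multiples of $z$. Hence $\cone(J_+(z))\cap\cone(J_-(z))=\R_+Az^+$. By (\ref{inside}), every column used by $\varphi(Az^+)=\varphi(Az^-)$ lies in this set, and (iii) follows.

Assume (iii), and let $x\ne x'$ be solutions of one system. Take an elementary vector $z$ conforming to $x-x'$, and write $Az^+=Az^-=\lambda a_j$ with $\lambda\ge0$. One of $z^+-\lambda e_j$ and $z^--\lambda e_j$ is nonzero, and is therefore a merge. So $\supp x$ and $\supp x'$ are not both irreducible. With Lemma 2.5 this gives (ii). \eop

\subsection{Block decompositions}

\head{Definition 3.2} \emph{A block is a pair $(V,B)$, with $V$ a subspace of $\cN(A)$ and $B\subseteq[n]$, of one of the following types.}
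\begin{itemize}
\item[(i)] \emph{Simple: $V=\R z$ and $B=J_+(z)$ for a merge $z$.}
\item[(ii)] \emph{Planar: $V=\cN(A)\cap\spn\{g_1,\dots,g_q\}$, where the $g_i$ are nonzero nonnegative vectors whose supports partition $B$. The images $Ag_i$ span at most two dimensions, and $\|g_i\|_0=1$ whenever $Ag_i$ is a nonnegative combination of the other images.}
\end{itemize}
\emph{A block decomposition is a finite family of blocks $(V_t,B_t)$ such that the sets $B_t$ are pairwise disjoint and $\sum_tV_t=\cN(A)$.}

\medskip
The target of a simple block may belong to the set of any other block, and several simple blocks may share a target. So a block decomposition need not split $A$ into a direct sum.

\head{Lemma 3.3} \emph{If (\ref{norm}) holds and $A$ has a block decomposition, then $A$ is universal. If all blocks are simple, (\ref{norm}) is not needed.}

\pf Let $x$ and $x'$ be solutions of one system with irreducible supports. By Lemma 2.5 it suffices to prove $x=x'$. Write
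\begin{equation}\label{dec}
x-x'=\sum_{t\ \mathrm{simple}}y_tz^t+\sum_{t\ \mathrm{planar}}v^t,
\end{equation}
where $z^t$ is the merge of block $t$ and $v^t\in V_t$.

Suppose that $D=\{t:y_t>0\}$ is nonempty. Let $Z$ consist of the indices $i\in\bigcup_{t\in D}B_t$ with $x_i=0$. Since $\supp x$ is irreducible, $Z$ meets each $B_t$ with $t\in D$. At an index $i\in Z\cap B_t$, the left side of (\ref{dec}) is nonpositive and $y_tz^t_i>0$. A negative contribution can come only from a merge $z^s$ with $s\in D$ and target $i$. Hence $|D|\le|Z|\le|D|$. It follows that each $B_t$ with $t\in D$ contains exactly one index $i_t$ of $Z$, and that taking targets is a bijection from $D$ to $Z$.

This bijection defines a permutation of $D$ without fixed points. Label one of its cycles $1,\dots,q$, so that $z^{t-1}$ has target $i_t$, with indices modulo $q$. Put $\alpha_t=z^t_{i_t}>0$ and $\beta_t=-z^{t-1}_{i_t}>0$. Entry $i_t$ of (\ref{dec}) gives $y_t\alpha_t\le y_{t-1}\beta_t$, so $\prod_t\alpha_t\le\prod_t\beta_t$. Define
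\[
c_1=1,\qquad c_t=c_{t-1}\beta_t/\alpha_t\quad(2\le t\le q),\qquad z=\sum_{t=1}^qc_tz^t .
\]
Then $z$ vanishes at $i_2,\dots,i_q$, and $z_{i_1}=\alpha_1(1-\prod_t\beta_t/\alpha_t)\le0$. All its other entries are nonnegative, and $e^Tz>0$. So $z$ is a merge with $J_+(z)=\bigcup_{t\le q}(B_t-i_t)\subseteq\supp x$, a contradiction. Thus all $y_t\le0$. Exchanging $x$ and $x'$ gives $y_t=0$ for all simple blocks.

Now $x-x'$ agrees with $v^t$ on each planar $B_t$. Suppose that some $v^t=\sum_id_ig_i$ is nonzero. Take an elementary vector $d'$ of the matrix $[Ag_1,\dots,Ag_q]$ conforming to $d$. It has at most three nonzero entries. After exchanging $x$ and $x'$ if necessary, at most one of them is negative. If $d'_i<0$, then $Ag_i$ is a nonnegative combination of the other images, so $\|g_i\|_0=1$. Therefore $\sum_id'_ig_i$ is a nonzero null vector with at most one negative entry. By (\ref{norm}) it is a merge, and its positive support lies in $\supp x$. This contradiction gives $x=x'$. \eop

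\subsection{The structure of universal matrices}

In Lemmas 3.4--3.9, $A$ is universal and satisfies (\ref{norm}). Then $\varphi(b)$ is the unique $\ell_1$-minimizer, and it has the following properties.
\begin{itemize}
\item[(P1)] The faces are the irreducible sets, so subsets of faces are faces. A vector $x\ge0$ equals $\varphi(Ax)$ if and only if its support is a face.
\item[(P2)] For $x\ge0$ we have $\|\varphi(Ax)\|_0\le\|x\|_0$, and the columns used by $\varphi(Ax)$ lie in $\cone(\supp x)$.
\item[(P3)] An independent set $S$ is a face if and only if $\cone(S)$ contains no column $a_j$ with $j\notin S$.
\item[(P4)] For $b\in\cone([n])$ and $j\in[n]$, we have $j\in\supp\varphi(b+\lambda a_j)$ for all large $\lambda$.
\end{itemize}
The first two restate Sect.~2 and Lemma 3.1. For (P3), note that a merge with positive support in an independent set $S$ has a target outside $S$, and that any further column in $\cone(S)$ produces such a merge. For (P4), let $F$ be the support of $\varphi(b+\lambda a_j)$ for arbitrarily large $\lambda$. Then $a_j$ lies in the closed set $\cone(F)$, so $j\in F$ by (P3).

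We shall build the blocks from the extreme rays of the polyhedral cone
\[
\cC=\sum_{j=1}^n\{z\in\cN(A):\ z_i\ge0\text{ for all }i\ne j\}
\]
generated by the merges. As $e^Tz>0$ on $\cC\setminus\{0\}$, the set $Q=\{z\in\cC:e^Tz=1\}$ is a polytope. Its vertices are merges, which we call \emph{extreme merges}. Every merge is a nonnegative combination of them.

For $x\ge0$, a minimizer of $e^Ty$ over the nonempty compact set $\{y\ge0:x-y\in\cC\}$ has irreducible support. Therefore
\begin{equation}\label{order}
x-\varphi(Ax)\in\cC\qquad\text{for all }x\ge0 .
\end{equation}
Applying (\ref{order}) to $v^+$ and $v^-$ for $v\in\cN(A)$ shows that the extreme merges span $\cN(A)$.

\head{Lemma 3.4} \emph{Let $z$ be an extreme merge and $S=J_+(z)$.}
\begin{itemize}
\item[(i)] \emph{If $F$ is a face containing $J_-(z)$, then $(F\cup S)-i$ is a face for every $i\in S$.}
\item[(ii)] \emph{$S$ is a minimal non-face, $|S|\ge2$, and no other extreme merge has positive support $S$. If $z$ has a target $j$, then $S$ is independent, $\{j,s\}$ is a face for all $s\in S$, and $a_j$ is the only further column in $\cone(S)$.}
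\item[(iii)] \emph{If $z$ has a target $j$, and $a_k\in\spn(S)$ with $k\notin S+j$, then $a_k=\beta a_s-\gamma a_j$ for some $s\in S$, $\beta\ge0$ and $\gamma>0$.}
\end{itemize}

\pf (i) Let $x\ge0$ have support $F$. For small $\varepsilon>0$, the vector $x'=x+\varepsilon z$ is nonnegative with support $F\cup S$. Let $y$ be $x'$ with entry $i$ set to zero, and put $w=x'-y+\varphi(Ay)\ge0$. Then $\varphi(Aw)=x$, and
\[
\varepsilon z=\bigl(y-\varphi(Ay)\bigr)+(w-x).
\]
Both summands lie in $\cC$ by (\ref{order}). As $z$ is extreme, $y-\varphi(Ay)=\lambda z$ with $\lambda\ge0$. Entry $i$ forces $\lambda=0$. So $\supp y$ is a face.

(ii) By (i), $(S-i)\cup J_-(z)$ is a face for all $i\in S$. The set $S$ is not irreducible, so it is a minimal non-face, and $|S|\ge2$ by (\ref{norm}). Suppose that $z$ has a target $j$. Each $\{j,s\}$ lies in some face $(S-i)+j$. Such a face consists of $|S|$ independent columns in $\spn(S)$, so $S$ is independent. If $u\ge0$ is supported in $S$, subtracting the largest admissible multiple of $z$ leaves a vector supported in one of these faces, and this vector is $\varphi(Au)$. Since $\varphi(a_k)=e_k$, a column $a_k\in\cone(S)$ has $k\in S+j$.

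Thus $S$ determines whether there is a target, and which index it is. In both cases the null vectors supported in $\supp z$ form a line. Hence $S$ determines $z$.

(iii) For large $\lambda$ we have $a_k+\lambda a_j\in\cone(S)$. By (ii), (P2) and (P4), the vector $\varphi(a_k+\lambda a_j)$ is supported in $S+j$, has at most two nonzero entries, and uses $j$. So $a_k=\beta a_s-\gamma a_j$ with $s\in S$ and $\beta\ge0$. Since $a_k\notin\cone(S)$, we have $\gamma>0$. \eop

The next lemma restricts the position of a target.

\head{Lemma 3.5} \emph{Let $M$ be an independent set with $|M|\ge2$, and suppose that some column has the form $a_c=Ay$ with $y\ge0$ and $\supp y=M$. If the positive support of an extreme merge $w$ meets $M$, then $w$ has a target $l$, and $a_l\in\spn(M)$.}

\pf Put $W=J_+(w)$. Let $a=a_l$ if $w$ has a target $l$, and $a=0$ otherwise. If the conclusion fails, then $M'=M\cup J_-(w)$ is independent and the union is disjoint. We use coordinates in the basis $M'$ of $\spn(M')$.

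Split $y=y'+y''$, with supports $M\cap W$ and $M\setminus W$. By (P4), for large $\lambda$ the support $F$ of $x=\varphi(Ay''+\lambda a)$ contains $J_-(w)$. By (P2), the columns of $F\cup M$ lie in $\cone(M')$.

We claim that $W\not\subseteq F\cup M$. Otherwise all columns of $W$ have nonnegative coordinates. Their positive combination $Aw^+$ is a multiple of $a$, so each of them is a nonnegative multiple of $a$. This contradicts (\ref{norm}).

By the claim and Lemma 3.4(i), $F\cup(M\cap W)$ is a face. Hence $x+y'=\varphi(a_c+\lambda a)$. Take $i\in M\cap W$. By (P2), $a_i$ is a nonnegative combination of $a_c$ and $a$. The $M$-coordinates of such a combination are all positive or all zero. But $a_i$ has exactly one nonzero $M$-coordinate, and $|M|\ge2$. This is a contradiction. \eop

We say that a column is \emph{strictly between} two linearly independent columns if it is a combination of them with positive coefficients.

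\head{Lemma 3.6} \emph{Let $a_i$ be strictly between $a_h$ and $a_l$, and let $G$ be disjoint from $\{h,i,l\}$. If $\{i,l\}$ and $G\cup\{h,i\}$ are faces, then so is $G\cup\{i,l\}$.}

\pf The sets $G\cup\{h,i\}$, $G\cup\{i,l\}$ and $G\cup\{h,l\}$ are bases of the same space. If $G\cup\{i,l\}$ is not a face, (P3) gives a further column $a_c=Ay+\beta a_l$, where $\beta\ge0$ and $y\ge0$ is supported in $G+i$. As $G+i$ and $\{i,l\}$ are faces, we have $\beta>0$, and $y_u>0$ for some $u\in G$. Write $a_i=\mu a_h+\nu a_l$. Then
\[
a_c+\frac{\beta\mu}{\nu}\,a_h=A\Bigl(y+\frac{\beta}{\nu}\,e_i\Bigr),
\]
and the vector in parentheses is supported in the face $G+i$. By (P1) and (P2), $a_u$ is a nonnegative combination of $a_c$ and $a_h$. In the basis $G\cup\{h,l\}$, the $l$-coordinate is positive for $a_c$ and zero for $a_u$ and $a_h$. So $a_u$ is a multiple of $a_h$, a contradiction. \eop

We can now describe the planar blocks. Let $\Pi\subseteq\R^m$ be a plane through the origin, and put $R=R(\Pi)=\{i:a_i\in\Pi\}$. An extreme merge $z$ \emph{lies in} $\Pi$ if it has a target $j\in R$ and $S=J_+(z)$ contains some $s\in R$. In that case $\Pi=\spn\{a_j,a_s\}$, and
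\begin{equation}\label{node}
z=g+z_se_s-|z_j|e_j,\qquad g\ge0,\quad \supp g=S-s,\quad Ag\in\Pi .
\end{equation}
If $S$ contains a second element of $R$, then $|S|=2$ by independence, and $g$ is a multiple of some $e_i$ with $i\in R$. Otherwise $\supp g$ is disjoint from $R$, and we call $g$ a \emph{compound node} of $\Pi$.

The \emph{nodes} of $\Pi$ are the vectors $e_i$ with $i\in R$ and the compound nodes, with positive multiples identified. We call $\Pi$ \emph{long} if it has at least five nodes and contains a column strictly between two other columns in $\Pi$.

\head{Lemma 3.7} \emph{Let $\Pi$ be a long plane.}
\begin{itemize}
\item[(i)] \emph{The nodes of $\Pi$ have pairwise disjoint supports and define a planar block $(V(\Pi),B(\Pi))$.}
\item[(ii)] \emph{Each $i\in R(\Pi)$ belongs to the positive support of some extreme merge, and every such extreme merge lies in $\Pi$.}
\end{itemize}

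\pf (i) This is clear if there is no compound node. Let $g$ be a compound node as in (\ref{node}), with support $G$. Since $G+j$ is a face,
\begin{equation}\label{near}
\varphi(\mu Ag+\nu a_j)=\mu g+\nu e_j\qquad(\mu>0,\ \nu\ge0).
\end{equation}
By (P2), these points $\mu Ag+\nu a_j$ lie outside $\cone(R)$. So $\cone(R)$ is a sector of angle at most $\pi$, with $a_j$ on its boundary. List $R$ in angular order as $r_1,\dots,r_p$, where $p\ge3$. By (P3), the two-element faces in $R$ are the consecutive pairs. Thus $j$ is $r_1$ or $r_p$, and $s$ is its neighbor.

For small $\varepsilon>0$, formula (\ref{near}) applies to the point $a_j-\varepsilon a_s$. So the end $j$ determines $g$ up to scaling, and $\Pi$ has at most two compound nodes. If there is just one, (i) follows from $Ag\notin\cone(R)$.

Suppose there are two, $g$ and $g'$, with supports $G$ and $G'$. They come from extreme merges $z$ and $z'$ with targets $r_1$ and $r_p$ and positive supports $S=G+r_2$ and $S'=G'+r_{p-1}$. Each inner column of the list is strictly between its two neighbors. This is automatic if $p\ge4$, and it follows from the definition of a long plane if $p=3$.

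For $u\in G$, the set $(G-u)\cup\{r_1,r_2\}$ is a face. Put $E=\{r_{p-1},r_p\}$. Repeated use of Lemma 3.6 shows that $(G-u)\cup E$ is a face. Lemma 3.4(i), applied to $z'$, then shows that
\begin{equation}\label{H}
\bigl((G-u)\cup G'\cup E\bigr)-u'\quad\text{is independent for all }u\in G,\ u'\in G'.
\end{equation}

We claim that $G\cap G'=\emptyset$. If $G=G'$, some vector $g-\lambda g'$ is supported in $G-u$ and has its image in $\Pi=\spn(E)$. The independence of $(G-u)\cup E$ gives $g=\lambda g'$, which is excluded. If $G$ and $G'$ are distinct but meet, we may by symmetry choose $u'\in G'\setminus G$ and $u\in G\cap G'$. The set in (\ref{H}) then contains $G\cup E$, which is dependent because $Ag\in\Pi$. This proves the claim.

We have $\spn(S)=\Pi+\spn(G-u)$ and $\spn(S')=\Pi+\spn(G'-u')$. So (\ref{H}) gives
\begin{equation}\label{meet}
\spn(S)\cap\spn(S')=\Pi .
\end{equation}
If $Ag$ were a nonnegative combination of the images of the other nodes, then (P2) would place the columns of $G$ in $\cone(R\cup G')\subseteq\spn(S')$. By (\ref{meet}) they would lie in $\Pi$, which is false. The same argument applies to $g'$, and (i) follows.

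(ii) Suppose first that one of the open half-planes of $\Pi$ bounded by $\R a_i$ contains two columns. Then one of them is strictly between $a_i$ and the other, say $a_h$. So $i$ is in the positive support of a merge, and hence of an extreme merge. By Lemma 3.5 with $M=\{i,h\}$, every such extreme merge has a target in $R$.

In the remaining case, $R$ consists of $i$, at most one column opposite to $a_i$, and at most one column on each side. If $|R|=4$, then $\cone(R)=\Pi$. There is then no compound node, and $\Pi$ is not long. Hence $|R|=3$ and there are two compound nodes. The ends $r_1$ and $r_3$ fall under the first case, so $i=r_2\in S\cap S'$. Lemma 3.5 with $M=S$ and with $M=S'$, together with (\ref{meet}), completes the proof. \eop

It remains to show that positive supports overlap only inside long planes.

\head{Lemma 3.8} \emph{Two distinct extreme merges whose positive supports meet lie in a common long plane.}

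\pf Call the merges $z$ and $z'$, and their positive supports $S$ and $T$. By Lemma 3.4(ii), neither of $S$ and $T$ contains the other. No face contains $(T\setminus S)\cup J_-(z)$, since Lemma 3.4(i) with $i\in S\setminus T$ would then make $T$ a face. But $T\setminus S$ is a proper subset of $T$, hence a face. So $z$ has a target $j$, and $j\notin T$. Likewise $z'$ has a target $k\notin S$. Also $j\ne k$, because $(T\setminus S)+k$ is a face. Lemma 3.5 gives $a_k\in\spn(S)$ and $a_j\in\spn(T)$.

\emph{Case 1: $a_j$ and $a_k$ are independent.} By Lemma 3.4(iii), there are $s\in S$ and $t\in T$ such that $a_s$ and $a_t$ are strictly between $a_j$ and $a_k$. So both merges lie in $\Pi=\spn\{a_j,a_k\}$. This plane has nodes with the four distinct supports $\{j\}$, $\{k\}$, $\{s\}$ and $S-s$. If $s=t$, then $T-t$ is a fifth support. If $s\ne t$, then $\{t\}$ is a fifth one: we cannot have $S=\{s,t\}$, since $a_j\notin\cone(\{s,t\})$. Hence $\Pi$ is long.

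\emph{Case 2: $a_k$ is a negative multiple of $a_j$.} Take $i\in S\cap T$. Let $g$ and $g'$ be $z^+/z_i$ and $(z')^+/z'_i$ with entry $i$ set to zero. Both $Ag$ and $Ag'$ lie in $-a_i+\R a_k$. So $Ag+\lambda a_k=Ag'+\mu a_k$ for some $\lambda,\mu\ge0$. The set $(T-i)+k$ is a face. By (P1) and (P2), the columns of $T-i$ therefore lie in $\cone((S-i)+k)\subseteq\spn(S)$.

Take $t\in T\setminus S$. Lemma 3.4(iii) gives $a_t=\beta a_s-\gamma a_j$ with $s\in S$ and $\gamma>0$. Here $\beta>0$, since $a_t$ is not a positive multiple of $a_k$. Thus both merges lie in $\Pi=\spn\{a_j,a_s\}$, and $a_s$ is strictly between $a_j$ and $a_t$. The plane has nodes with the five distinct supports $\{j\}$, $\{k\}$, $\{t\}$, $\{s\}$ and $S-s$, so it is long. \eop

\head{Lemma 3.9} \emph{The planar blocks of the long planes, together with the simple blocks of the extreme merges that lie in no long plane, form a block decomposition.}

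\pf An extreme merge lying in a long plane $\Pi$ belongs to $V(\Pi)$ by (\ref{node}). As the extreme merges span $\cN(A)$, only disjointness needs proof.

A column $a_i$ belongs to at most one long plane. Indeed, by Lemma 3.7(ii), an extreme merge with $i$ in its positive support lies in every long plane containing $a_i$. If its target is $l$, each such plane equals $\spn\{a_i,a_l\}$.

Next, an extreme merge $w$ whose positive support meets $B(\Pi)$ lies in $\Pi$. If $J_+(w)$ meets $R(\Pi)$, this is Lemma 3.7(ii). Otherwise it meets the support of a compound node, which comes from an extreme merge $z\ne w$ lying in $\Pi$. By Lemma 3.8, $z$ and $w$ lie in a common long plane. That plane contains the target column of $z$, so it is $\Pi$.

Hence the sets of the simple blocks avoid every $B(\Pi)$. They avoid each other by Lemma 3.8. Finally, an index in $B(\Pi)\cap B(\Pi')$ belongs to the positive support of an extreme merge. This merge lies in both planes, so they share a column and coincide. \eop

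Combining Lemmas 3.1, 3.3 and 3.9, we obtain the answer to question (b).

\head{Theorem 3.10} \emph{Let $A^T$ have the RSP of order $1$. The following statements are equivalent:}
\begin{itemize}
\item[(i)] \emph{the $\ell_0$- and $\ell_1$-problems are equivalent for every feasible right-hand side;}
\item[(ii)] \emph{$Az^+$ is a nonnegative multiple of a column for every elementary vector $z$;}
\item[(iii)] \emph{$A$ has a block decomposition.}
\end{itemize}

\head{Example 3.11} Let $m\ge3$, $0<\theta<2$ and $A=[I,\ \theta I-P]\in\R^{m\times2m}$, where $Pe_t=e_{t+1}$ is the cyclic shift and $t+1$ is read modulo $m$. The null space is spanned by the merges $e_{m+t}+e_{t+1}-\theta e_t$, whose positive supports are disjoint. By Lemma 3.3, $A$ is universal. Strong equivalence fails at $b=a_{m+1}+2a_2=\theta a_1+a_2$. For $m=3$ and $\theta>1$, the columns form the exceptional six-point configuration of [11, Theorem 1(e)].

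\section{Checking the equivalence}

In this section all data are rational. Whether the RSP holds at a given set is decided by one linear program [1, Sect.~2]. So faces, like irreducible sets, can be recognized in polynomial time.

\head{Theorem 4.1} \emph{It can be decided in polynomial time whether a matrix $A$ is universal.}

\pf Consider the following algorithm.
\begin{enumerate}
\item Delete the columns $a_i=\lambda a_j$ with $0\le\lambda<1$. Reject if (\ref{norm}) fails.
\item For each $j$, start from $\{j\}$ and add indices one at a time, keeping a face, until no index can be added. Call the result $F_j$.
\item For all $j$ and $i\notin F_j$, compute the null vector supported in $F_j+i$ whose $i$th entry is $1$, if it exists. Keep those that are merges, and scale them to $e^Tz=1$. Let $\mathcal E$ be the set of vertices of their convex hull.
\item Using $\mathcal E$ in place of the set of extreme merges, list the nodes of each plane spanned by two columns, and form the family of Lemma 3.9. Accept if and only if this family satisfies Definition 3.2.
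\end{enumerate}
There are at most $n^2$ vectors in Step 3, each the unique solution of a linear system formed from $A$, and at most $n^2$ planes in Step 4. All tests are rank computations or linear programs of polynomial size. If the algorithm accepts, $A$ is universal by Lemma 3.3.

Conversely, let $A$ be universal. Then Step 1 does not reject, and each $F_j$ is a maximal face by (P1). Let $z$ be an extreme merge with $S=J_+(z)$. Let $j$ be its target, or any index if it has none. Since $S$ is not a face, there is $i\in S\setminus F_j$. By Lemma 3.4(i), $(F_j\cup S)-i$ is a face containing $F_j$, so it equals $F_j$. Thus $z$ is supported in $F_j+i$, and Step 3 finds it.

The vectors kept in Step 3 therefore lie in $Q$ and include all its vertices. So $\mathcal E$ is exactly the set of extreme merges, and the algorithm accepts by Lemma 3.9. \eop

Restricting the right-hand sides makes the question harder. The following short reductions use two NP-complete problems: exact cover by $3$-sets [18], and deciding whether $\Spark(M)\le K$ for a rational matrix $M$ and an integer $K$ [19, Theorem 1].

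\head{Theorem 4.2} \emph{The following problems are coNP-complete:}
\begin{itemize}
\item[(i)] \emph{given $(A,b)$, decide whether (\ref{l0}) and (\ref{l1}) are equivalent;}
\item[(ii)] \emph{given $(A,K)$, decide whether $A$ has equivalence of order $K$.}
\end{itemize}

\pf (i) We can solve (\ref{l1}) and test uniqueness in polynomial time. If the minimizer $x$ is unique, failure of equivalence is certified by a set $S$ with $|S|<\|x\|_0$ and $b\in\cone(S)$. So the problem is in coNP.

Let $M$ be the incidence matrix of a family of triples on $3q$ elements, and consider
\[
My+3t_0e=e,\qquad t_0=t_1=\dots=t_q,\qquad (y,t)\ge0 .
\]
Summing the rows gives $e^Ty=q-3qt_0$, so the $\ell_1$-norm equals $q-(2q-1)t_0$. Its unique minimizer has $y=0$ and $t_0=1/3$, with $q+1$ nonzero entries. A sparser solution must have $t=0$, and one exists exactly when the family contains an exact cover.

(ii) By Theorem 2.8, failure is certified by an irreducible non-face of size at most $K$. For hardness, given $M$, put
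\[
A=\begin{pmatrix}M&0\\ I&I\end{pmatrix}.
\]
Its null vectors are $z=(v,-v)$ with $Mv=0$. They satisfy $e^Tz=0$ and $|J_+(z)|=\|v\|_0$. If $\Spark(M)\le K$, some $z^+$ is $K$-sparse and shares the least $\ell_1$-norm with $z^-\ne z^+$. If $\Spark(M)>K$, each $K$-sparse $x\ge0$ is the only solution for $b=Ax$, since another solution $x'$ would give $J_+(x-x')\subseteq\supp x$. So equivalence of order $K$ holds exactly when $\Spark(M)>K$. \eop

Unless $\mathrm{NP}=\mathrm{coNP}$, equivalence for a single system therefore has no polynomial-size certificate that can be checked in polynomial time. This applies in particular to certificates made of range space vectors, and it explains why the criterion of [1, Theorem 3.2] is implicit.

\head{Remark 4.3} Problem (ii) is polynomial at both ends of the range of $K\ge1$. For fixed $K$, Theorem 2.8 and Lemma 2.3 reduce it to $O(n^{K+1})$ linear programs. For $K\ge\rank(A)-1$, equivalence of order $K$ implies universality, so Theorem 4.1 applies. To see this, assume (\ref{norm}) as before, and suppose that $x\ne x'$ solve one system and have irreducible supports. Take an elementary vector $z$ conforming to $x-x'$. Neither $z$ nor $-z$ is a merge, so $J_+(z)$ and $J_-(z)$ both have at least two elements. Both then have at most $\rank(A)-1$ elements, and are faces by Theorem 2.8. This contradicts $Az^+=Az^-$.

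\section{Application to weighted and signed recovery}

\subsection{Weighted $\ell_1$-minimization}

Minimizing $\sum_iw_ix_i$ with weights $w_i>0$ is problem (\ref{l1}) for the columns $a_i/w_i$. So all our results apply to it. For universality, the best weights can be named in advance.

\head{Corollary 5.1} \emph{Suppose that the columns of $A$ are nonzero and that none is a positive multiple of another. If some positive weights make the weighted $\ell_1$-problem equivalent to (\ref{l0}) for every feasible $b$, then so do the weights $w_i=\|a_i\|_2$.}

\pf The matrix scaled by the given weights is universal and has no column to delete. So it satisfies (\ref{norm}) and Theorem 3.10(ii). The latter condition is unchanged by positive scaling of the columns. A matrix $U$ with distinct unit columns $u_i$ satisfies (\ref{norm}), by taking $\eta=U^Tu_i$. Now apply Theorem 3.10 to the normalized matrix. \eop

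\subsection{Basis pursuit}

Consider (\ref{l0}) and (\ref{l1}) without the constraint $x\ge0$. The map $x\mapsto(x^+,x^-)$ identifies their optimal solutions with those of the nonnegative problems for $[A,-A]$. Theorem 2.8 thus characterizes equivalence of order $K$ for basis pursuit, and Theorem 4.1 decides universality. The classification takes a particularly simple form.

\head{Corollary 5.2} \emph{Let $A$ have pairwise nonparallel columns of unit Euclidean norm. The following statements are equivalent:}
\begin{itemize}
\item[(i)] \emph{for every $b\in\cR(A)$, basis pursuit has a unique minimizer, and it is a sparsest real solution of $Ax=b$;}
\item[(ii)] \emph{the columns can be partitioned into groups whose spans have dimension at most two and form a direct sum.}
\end{itemize}

\pf The matrix $[A,-A]$ has distinct unit columns, so it satisfies (\ref{norm}). Under (ii), each group together with its negatives gives a planar block. These blocks form a block decomposition, and (i) follows.

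Assume (i). Call a vector \emph{available} if it is a multiple of a column. Let $z$ be an elementary vector of $A$ and $I\subseteq\supp z$. By choosing between $a_i$ and $-a_i$, we turn $z$ into an elementary vector of $[A,-A]$ whose positive part corresponds to $I$. By Theorem 3.10, $\sum_{i\in I}z_ia_i$ is available. In particular, if four available vectors span three dimensions and satisfy $p+q=p'+q'$, then $p+q$ is available.

Suppose that $\|z\|_0\ge4$. Split $\supp z$ into four nonempty parts. Three of the corresponding partial sums are independent, and we use them as a basis. Then all vectors with coordinates in $\{0,1\}^3$ are available. If $(1,t,1)$ is available for some $t\ge1$, the identities
\[
(1,0,0)+(0,t,0)=(1,t,1)+(0,0,-1),\qquad (1,t,0)+(0,1,1)=(1,0,1)+(0,t+1,0)
\]
show in turn that $(1,t,0)$ and $(1,t+1,1)$ are available. This gives infinitely many directions of columns, which is impossible.

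Hence every minimal dependent set has three elements. Two such sets that meet span the same plane. Otherwise they share exactly one column, and eliminating it gives a minimal dependent set of size four. Group the columns into the connected components formed by these triples, leaving all other columns as singletons. Each group spans at most a plane. The spans form a direct sum because the elementary vectors span $\cN(A)$. \eop

\section{Conclusions}

We have answered the question of [1] on global and checkable conditions for the equivalence of $\ell_0$- and $\ell_1$-minimization. The main results are as follows. (i) Equivalence of order $K$ holds if and only if the RSP holds at all irreducible sets of size at most $K$. (ii) A normalized matrix gives equivalence for every right-hand side if and only if it has a decomposition into simple and planar blocks. (iii) The latter property can be decided in polynomial time, whereas equivalence for a given right-hand side or a given order is coNP-complete. The gain of equivalence over strong equivalence is due entirely to short positive relations among the columns that end in a single column or in zero.

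\bigskip
\noindent\textbf{References}
\begin{enumerate}
\item Zhao, Y.B.: Equivalence and strong equivalence between sparsest and least $\ell_1$-norm nonnegative solutions of linear systems and their application. arXiv:1312.4163 (2013)
\item Donoho, D.L., Tanner, J.: Sparse nonnegative solution of underdetermined linear equations by linear programming. Proc. Natl. Acad. Sci. \textbf{102}, 9446--9451 (2005)
\item Khajehnejad, M.A., Dimakis, A.G., Xu, W., Hassibi, B.: Sparse recovery of nonnegative signals with minimal expansion. IEEE Trans. Signal Process. \textbf{59}, 196--208 (2011)
\item Zhao, Y.B.: RSP-based analysis for sparsest and least $\ell_1$-norm solutions to underdetermined linear systems. arXiv:1307.4579 (2013)
\item Zhang, H., Yin, W., Cheng, L.: Necessary and sufficient conditions of solution uniqueness in $\ell_1$ minimization. arXiv:1209.0652 (2012)
\item Gilbert, J.C.: On the solution uniqueness characterization in the L1 norm and polyhedral gauge recovery. J. Optim. Theory Appl. \textbf{172}, 70--101 (2017)
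\item Mousavi, S., Shen, J.: Solution uniqueness of convex piecewise affine functions based optimization with applications to constrained $\ell_1$ minimization. ESAIM Control Optim. Calc. Var. \textbf{25}, 56 (2019)
\item Schneider, U., Tardivel, P.: The geometry of uniqueness, sparsity and clustering in penalized estimation. arXiv:2004.09106 (2020)
\item Kaba, M.D., Zhao, M., Vidal, R., Robinson, D.P., Mallada, E.: What is the largest sparsity pattern that can be recovered by 1-norm minimization? arXiv:1910.05652 (2019)
\item Marmary, M.V., Grussler, C.: Tractable downfall of basis pursuit in structured sparse optimization. arXiv:2503.19126 (2025)
\item Dujmovi\'c, V., Eppstein, D., Suderman, M., Wood, D.R.: Drawings of planar graphs with few slopes and segments. arXiv:math/0606450 (2006)
\item Eppstein, D.: Happy endings for flip graphs. arXiv:cs/0610092 (2006)
\item Reid, M.: Decomposition of toric morphisms. In: Arithmetic and Geometry, Vol.~II, 395--418. Birkh\"auser, Boston (1983)
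\item Batyrev, V.V.: On the classification of smooth projective toric varieties. Tohoku Math. J. \textbf{43}, 569--585 (1991)
\item Casagrande, C.: Contractible classes in toric varieties. Math. Z. \textbf{243}, 99--126 (2003)
\item Cottle, R.W., Veinott, A.F.: Polyhedral sets having a least element. Math. Program. \textbf{3}, 238--249 (1972)
\item Rockafellar, R.T.: The elementary vectors of a subspace of $R^N$. In: Combinatorial Mathematics and Its Applications, 104--127. Univ. of North Carolina Press, Chapel Hill (1969)
\item Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman, San Francisco (1979)
\item Tillmann, A.M., Pfetsch, M.E.: The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. IEEE Trans. Inform. Theory \textbf{60}, 1248--1259 (2014)
\end{enumerate}

\end{document}
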